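# THE WEIGHT OF THE BATON: TIGHT CACHE BOUNDS FOR FEW-ROUND REPLANNING WITH CONTRACTIVE DENOISERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The BATON sampler accelerates a diffusion policy by caching its entire denoising trajectory between replans. In its clean-form variant, two parallel rounds give error $O(\ell^2\eta)$, where $\ell\le 1/2$ is the Lipschitz constant of the denoiser and $\eta$ bounds the change of the trajectory between replans. We determine how many bits any sampler must cache to match this guarantee up to a constant. We consider worst-case black-box denoisers with $\ell$ below a constant, a regular $N$-step grid, and dimension $d$ at least a constant times the logarithm of the batch width. If the clean predictions drift by at most $\delta$ within a solve, and $N$ and $\delta/\eta$ exceed a constant, the answer is $\Theta(dN\log(1+K/N))$ bits. Here $K=\delta/\eta$ for deterministic samplers and $K=(\delta/\eta)^{2/3}$ for randomized ones. With any fixed number $p+1$ of rounds, the exponents become $1/p$ and $1/(p+\frac12)$. The lower bound covers arbitrary encodings and gives the previous plan away for free. When $\delta/\eta\ge N^2$, no two-round sampler saves more than a constant factor over storing every node to precision $\eta$.

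## 1 INTRODUCTION

A diffusion policy solves a similar sampling problem at every replan, and several fast samplers keep part of one solution to start the next. They differ in what they keep. RTI-DP keeps the clean action chunk, and FALCON keeps a buffer of partially denoised chunks (Duan et al., 2025; Chen et al., 2025). BATON keeps every node of the denoising trajectory and refines all nodes in parallel (Anonymous, 2026). For its clean-form variant, $R$ rounds per replan give long-run error at most $\ell^R\eta/(1-\ell^R)$ when $\ell<1$.

Is the whole trajectory needed for such a guarantee? Starting from the previous plan alone gives error $\ell^R(\delta+\eta)$, where $\delta$ bounds how far the clean predictions move during a solve. The question therefore matters when $\kappa=\delta/\eta$ is large, that is, when consecutive replans are close.

Counting stored nodes does not answer it. A cache may be a sketch, a random sample or an error-correcting code. The denoiser itself can also serve as a decoder, since every round recomputes part of what was discarded. Recent lower bounds for diffusion sampling count queries or rounds within one solve and do not involve a cache (Xun & Price, 2026; Kou & Wang, 2026). Further comparisons and the sources of our techniques are in Appendix A.

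In this paper, we find the required memory up to constants. We treat worst-case Lipschitz denoisers on a regular grid, with a fixed round budget, small $\ell$, and dimension at least logarithmic in the batch width. We prove that: 1) error of order $\ell^2\eta$ in $p+1$ rounds requires $\Omega(dN\log(1+K/N))$ bits of any deterministic sampler, where $K=(\ell^{p-1}\kappa)^{1/p}$, once $K$ and $N$ exceed a constant; 2) for randomized samplers, the same holds with exponent $1/(p+\frac12)$; 3) both bounds are attained by samplers that maintain their own caches over arbitrarily many replans. A second consequence covers every fixed $\ell<1$ on fine grids, and gives the number of rounds that a given cache size requires.

## 2 SAMPLING FROM A BOUNDED CACHE

### 2.1 TRAJECTORIES AND REPLANS

Let $n=N-1$ and fix noise levels $1=\sigma_0>\dots>\sigma_n>\sigma_N=0$. From noise $X_0=\epsilon\in\mathbb R^d$, the serial Euler sampler with clean predictions $D_j$ computes

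$$X_{j+1}=X_j+(\sigma_{j+1}-\sigma_j)\,\frac{X_j-D_j(X_j)}{\sigma_j}.$$

The noise is known, so we remove it. Put $U_j=X_j-\sigma_j\epsilon$, $f_j(x)=D_j(x+\sigma_j\epsilon)$, and $h_j=1/\sigma_{j+1}-1/\sigma_j$ for $j<n$. Dividing each step by $\sigma_{j+1}$ and summing gives

$$U=\mathcal Iy,\qquad (\mathcal Iy)_j=\sigma_j\sum_{i<j}h_iy_i,\qquad y_j=f_j(U_j),\qquad 0\le j\le n. \tag{1}$$

The *plan* is $a=X_N=y_n$. We write $|\cdot|$ for the Euclidean norm, $\|U\|=\max_j|U_j|$, and $f(Z)=(f_j(Z_j))_j$. Row $j$ of $\mathcal I$ sums to $1-\sigma_j$, so $\|\mathcal Iy\|\le\|y\|$. A *clean-form round* of BATON is the update $Z\mapsto\mathcal If(Z)$. It multiplies the distance to $U$ by at most the Lipschitz constant of $f$.

Throughout, the grid is *$\Gamma$-regular*, meaning that $1/(\Gamma n)\le h_j\le\Gamma/n$ for all $j<n$. Uniform and geometric grids on $[\sigma_n,1]$, followed by a final step to zero, are regular with $\Gamma$ depending only on $\sigma_n$.

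Replan $r$ has its own maps $f_r$ and solution $(U_r,y_r,a_r)$. For $0<\ell\le1$ and $0<\eta\le\delta$, the sequence $(f_r)_{r\ge0}$ is *admissible* if:

- **(A1)** every $f_{r,j}$ is $\ell$-Lipschitz;
- **(A2)** $|y_{r,j}-a_r|\le\delta$ for all $r,j$;
- **(A3)** $\|U_r-U_{r-1}\|\le\eta$ and $|a_r-a_{r-1}|\le\eta$ for all $r\ge1$.

These bound the Lipschitz constant, drift and transport defect of Anonymous (2026), for one action position and no coordinate correction. Our lower bound carries over to any horizon and stride: let the denoiser read the first position and repeat its prediction at every position, so that the shift leaves $U$ unchanged.

### 2.2 ROUNDS, WIDTH AND MEMORY

A sampler knows the grid, the parameters and the replan index. At replan 0 it has unrestricted access to $f_0$. After each replan it writes a binary string, the *cache*, and forgets everything else.

At replan $r\ge1$ it receives the cache, together with the exact previous plan $a_{r-1}$ and last node $U_{r-1,n}$. It then makes $R$ adaptive rounds of at most $Q$ queries each and outputs $\hat a_r$. A query returns $f_{r,j}(x)$ or $f_{r-1,j}(x)$ for any chosen $j$ and $x$. All other computation is free.

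A randomized sampler also has a random tape, shared across replans and independent of the instance. Its *memory* $M$ bounds the expected cache length, and its *error* is the supremum of $(\mathbb E|\hat a_r-a_r|^2)^{1/2}$. Both are taken over all admissible sequences and all replans. We set

$$\nu=\begin{cases}0&\text{for deterministic samplers,}\\ 1/2&\text{for randomized samplers,}\end{cases}\qquad \psi(K)=n\log(1+K/n).$$

Thus $\psi(K)\asymp K$ for $K\le n$, and $\psi$ grows logarithmically afterwards.

### 2.3 DECODING WITH THE DENOISER

Our sampler stores about $K$ checkpoints, or all nodes if $K>n$. Suppose that its current clean predictions have error $\gamma$. Integrating them only as far as the next checkpoint gives a trajectory with error $O(\gamma/K+\eta)$, and one round turns that trajectory into better predictions.

Each pass needs more accurate checkpoints than the last. However, integration from the preceding checkpoint already predicts each one to within a constant factor of the required accuracy when $K\le n$. A constant number of new bits per coordinate therefore suffices in each pass.

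After $p$ passes, the sampler runs $k=R-p$ clean-form rounds. The randomized version also stores extra digits at randomly chosen nodes. These make the integration in pass $p$ unbiased, which gains a factor $\sqrt K$. Appendix B specifies both versions.

## 3 ANALYSIS

In this section $p,k\ge1$ are integers, $R=p+k$, and the constants $c,C>0$ depend only on $\Gamma$. Appendix C proves all statements.

**A compressed cache.** The first $p$ rounds reduce the effect of compression, and the last $k+1$ reduce the effect of the change between replans. Round $p$ does both.

**Theorem 1** (Upper bound). *Let $K\ge C$ and $C\ell^{k+1}\le1$. In every dimension, and for each $\nu\in\{0,\frac12\}$, there is an $R$-round sampler with width $3N$, memory at most $Cp\,d\,\psi(K)$, and error at most*

$$C\ell^{k+1}\left(\eta+\frac{\delta}{K^{1+\nu}}\Big(\frac{C\ell}{K}\Big)^{p-1}\right). \tag{2}$$

**An arbitrary cache.** The converse places no restriction on what the cache encodes.

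**Theorem 2** (Lower bound). *Let $m\ge1$ be an integer, $0<\theta\le1/30$, $n\ge\max\{6pm,2k\}$, and $d\ge C\log(2QN)$. Every $R$-round sampler with width $Q$ and memory $M\le c\,d\,m\log(1/\theta)$ has error at least*

$$\Big(\frac{c\ell}{k}\Big)^{k}\min\left\{\eta,\ \frac{\delta}{m^{\nu}}\Big(\frac{c\theta\ell}{pm}\Big)^{p}\right\}. \tag{3}$$

*This error occurs already at replan 1.*

**Why the exponents meet.** The hard trajectory makes $m$ independent excursions. Each follows $p$ hidden directions and then retraces them, so the plan and the last node record none of them. Each direction becomes visible only after the previous one has been found. A small cache can shorten this search in fewer than half of the excursions.

At the next replan, a small change appears at the far end of each excursion. Against a deterministic sampler, we place equal changes exactly where it fails to look, and they add linearly. A randomized sampler could estimate equal changes from a few samples, so we use independent ones, which add like a random walk. The difference between $m$ and $\sqrt m$ is the factor $m^{-\nu}$ in Eq. (3), and it is what unbiased integration gains in Eq. (2).

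## 4 RESULTS

### 4.1 MEMORY AT A FIXED ROUND BUDGET

Let $M^\star$ be the infimum of the memory over samplers of the given type with $R$ rounds, width $Q$ and error at most $\varepsilon$.

**Theorem 3** (Optimal cache size). *Fix $R\ge2$ and $\Gamma$. There are $c,C>0$, depending only on these, with the following property. Let $N\ge C$, $Q\ge3N$, $d\ge C\log Q$, and $1\le p\le R-1$. Suppose that*

$$C\ell^{R-p+1}\eta\le\varepsilon\le c\,\ell^{R-p}\eta\qquad\text{and}\qquad K:=\Big(\frac{\ell^R\delta}{\varepsilon}\Big)^{1/(p+\nu)}\ge C.$$

*Then*

$$c\,d\,\psi(K)\le M^\star\le C\,d\,\psi(K). \tag{4}$$

Table 1 applies the theorem with $R=p+1$ and $\varepsilon=C\ell^2\eta$, the order of BATON's two-round clean-form guarantee.

Table 1: **Additional rounds take roots of the cache size.** Entries give the order of $K$ in Eq. (4), for $\ell\le c/C$ and whenever the entry exceeds a constant.

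| Rounds | Deterministic | Randomized |
|---|---|---|
| 2 | $\kappa$ | $\kappa^{2/3}$ |
| 3 | $(\ell\kappa)^{1/2}$ | $(\ell\kappa)^{2/5}$ |
| 4 | $(\ell^2\kappa)^{1/3}$ | $(\ell^2\kappa)^{2/7}$ |

The first row has three regimes. For $\kappa\ll N^{3/2}$, a randomized sampler needs only $\Theta(d\kappa^{2/3})$ bits, however fine the grid. For $\kappa\ge N^{3/2}$, every sampler needs $\Omega(dN)$ bits, a constant per coordinate of every node. For $\kappa\ge N^2$, every sampler needs $\Omega(dN\log\kappa)$ bits. Since $|U_j-(1-\sigma_j)a|\le\delta$, this is the cost of storing the entire trajectory to precision $\eta$.

### 4.2 ROUNDS AT A FIXED MEMORY BUDGET

The accuracy range of Theorem 3 is nonempty only for small $\ell$. Theorems 1 and 2 track the dependence on $R$, so they also apply to weaker contraction.

**Corollary 1** (Optimal round count). *Fix $\Gamma$, any $\ell\in(0,1)$, and a sufficiently small constant $\beta>0$. There is a constant $C$ such that the following holds whenever $\kappa\ge3$, $m\ge1$, $n\ge Cm\log\kappa$, $Q\ge3N$ and $d\ge C\log Q$. With memory $md$, the least number $R\ge1$ of rounds that achieves error $\beta\eta$ is*

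$$\Theta\left(1+\frac{\log\kappa}{\log(m+\log\kappa)}\right),$$

*for both deterministic and randomized samplers.*

On such grids, a round count that stays bounded as $\kappa\to\infty$ requires $d\kappa^{\Omega(1)}$ bits.

## 5 DISCUSSION AND CONCLUSION

Under assumptions (A1) to (A3), the value of caching a trajectory is governed by the ratio of drift to transport defect. When this ratio is very large, BATON's choice to keep every node is optimal for two rounds up to a constant. At intermediate ratios, the cache can be made much smaller, and Theorem 3 says by how much.

These are worst-case statements, and the large-ratio regime is not the one measured by Anonymous (2026). Their reported medians are $\delta\approx0.69$ and $\eta\approx0.52$. At those values, the plan-only bound $\ell^R(\delta+\eta)$ is about $2.3$ times $\ell^R\eta$, so this theory gives little reason to keep more than the plan. It suggests measuring $\delta/\eta$ when deciding what to cache, particularly at short strides.

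## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been independently reviewed or machine-checked.

## REPRODUCIBILITY STATEMENT

We ran no experiments. The two measurements in Section 5 come from Appendix C.3 of Anonymous (2026).

## A RELATED WORK

**Warm starts and parallel sampling.** Shih et al. (2023) and Tang et al. (2024) solve for the denoising trajectory by parallel fixed-point iteration. The parameters $\ell,\delta,\eta$, the clean-form round and its full-cache guarantee are taken from Anonymous (2026, Propositions 1 and 3). That guarantee does not cover BATON's deployed Anderson step. Lin et al. (2026) find empirically that denoising reuse often does no better than plain step reduction. We know of no earlier lower bound on the size of a denoising cache.

**Oracle lower bounds.** With approximate scores, sampling needs $\widetilde\Omega(\sqrt d)$ queries (Xun & Price, 2026) and $\widetilde\Omega(d^{1/3})$ rounds even for near-isotropic targets (Kou & Wang, 2026). Those results concern the law of one sample, whereas we approximate the serial output after preprocessing. Madden et al. (2020) bound the tracking error of first-order methods under drift, without a bit budget. Exposing one hidden direction per round is a standard method for parallel lower bounds (Nemirovski, 1994).

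**Memory against depth.** Recomputation from checkpoints is classical (Griewank, 1992). The closest lower bounds we know show that limited memory slows the parallel traversal of random-oracle chains (Alwen et al., 2017; Chung et al., 2020). Our counting argument over caches follows the same principle. In a Lipschitz recurrence, however, approximate states are useful and every hidden link costs amplitude. This produces the accuracy-dependent exponents of Theorem 3. Retracing a computation to erase it is due to Bennett (1973), and Kawamura (2010) used it in Lipschitz differential equations.

**Coding and randomized integration.** Lemma 1 is a standard coloring form of coding with decoder side information (Witsenhausen, 1976; Wyner & Ziv, 1976). Eq. (6) is a single-term estimator in the sense of Rhee & Glynn (2015). A gain of one half from randomization is classical for the number of evaluations in integration and initial value problems (Bakhvalov, 1959; Heinrich & Milla, 2008). Here it appears in memory, even when exponentially many evaluations are allowed.

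## B ALGORITHM

Put $B=2+\Gamma$ and, for $K\ge B$,

$$\rho_i=2\eta+\frac{2\delta}{K}\Big(\frac{B\ell}{K}\Big)^{i-1}\quad(1\le i\le p),\qquad \rho=\rho_p. \tag{5}$$

Replan 0 runs the serial sampler and sets $Y=U_0$. After each replan, the sampler caches the $p$ messages that Lemma 2 assigns to $Y$ at radii $\rho_1,\dots,\rho_p$.

**Deterministic procedure.** At replan $r$, with $f=f_r$:

1. Set $g_j=a_{r-1}$ for all $j$.
2. For $i=1,\dots,p-1$, decode a trajectory $Z$ from message $i$ and $g$, then query $g\leftarrow f(Z)$.
3. Decode $Z$ from message $p$ and $g$.
4. Query $f(Z)$ and set $T=\mathcal If(Z)$.
5. Repeat $k$ times: query $g\leftarrow f(T)$ and set $T\leftarrow\mathcal Ig$.
6. Output $g_n$ and encode $Y=T$ for the next replan.

**Randomized procedure.** With the rounding of Lemma 1, put $Y_j^{(0)}=Z_j$ for the trajectory $Z$ of step 3, and $Y_j^{(i)}=[Y_j]_{2^{-i}(B+1)\rho}$ for $i\ge1$. The $i$th *digit* of $Y_j$ is the label that recovers $Y_j^{(i)}$ from $Y_j^{(i-1)}$. It has $O(d)$ bits and depends only on $Y_j$.

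Let $\omega=\min\{1,K/n\}$, and let $i_0$ be the least nonnegative integer with $4^{i_0}\ge K/n$. For each $j<n$, use fresh tape to draw $L_j$ independently, with

$$\Pr(L_j=i_0)=1-\omega,\qquad \Pr(L_j=i)=q_i:=\omega\,2^{i_0-i}\quad(i>i_0).$$

The cache additionally holds the first $L_j$ digits of $Y_j$. Step 4 is replaced by one round that computes, for $j<n$,

$$\bar g_j=f_j(Y_j^{(i_0)}),\qquad \hat g_j=\bar g_j+\frac{f_j(Y_j^{(L_j)})-f_j(Y_j^{(L_j-1)})}{q_{L_j}}, \tag{6}$$

where the fraction is omitted if $L_j=i_0$. Then $T_j$ is the projection of $(\mathcal I\hat g)_j$ onto the ball of radius $(B+2)\ell\rho$ about $(\mathcal I\bar g)_j$.

## C THEORY AND PROOFS

### C.1 CODING A TRAJECTORY

**Lemma 1.** *For $0<\varrho\le\varrho'$, each $x\in\mathbb R^d$ has a rounding $[x]_\varrho$ within distance $\varrho$ of $x$, and a label of $\lceil d\log_2(9\varrho'/\varrho)\rceil$ bits. The label and any point within distance $\varrho'$ of $x$ determine $[x]_\varrho$.*

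*Proof.* Round to a nearest point of a maximal $\varrho$-separated set. By comparing volumes, a ball of radius $2(\varrho+\varrho')$ contains at most $(5+4\varrho'/\varrho)^d\le(9\varrho'/\varrho)^d$ points of this set. Greedily color the set with that many colors so that distinct points within distance $2(\varrho+\varrho')$ have different colors. The label is the color of $[x]_\varrho$. No other point of that color lies within $\varrho+\varrho'$ of the decoder's point. □

**Lemma 2.** *For $K\ge1$ and $\varrho>0$, each trajectory $Y$ has a message of $O_\Gamma(d\,\psi(K))$ bits with the following property. If $U=\mathcal Iy$, $\|Y-U\|\le\varrho$ and $\|g-y\|\le K\varrho$, then the message and $g$ determine a trajectory $Z$ with $\|Z-U\|\le B\varrho$.*

*Proof.* The checkpoints are the positive multiples of $t=\lceil n/K\rceil$ up to $n$. The decoder starts at $Z_0=0$ and computes

$$Z_{j+1}=\frac{\sigma_{j+1}}{\sigma_j}Z_j+\sigma_{j+1}h_jg_j.$$

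At each checkpoint $j$ it replaces this value by $[Y_j]_\varrho$, which is within $2\varrho$ of $U_j$.

The trajectory $U$ obeys the same recursion with $y$ in place of $g$. Each step therefore increases the error by at most $\Gamma K\varrho/n$. Since $t-1<n/K$, the error between checkpoints is at most $B\varrho$.

Just before a replacement, the computed value is within $\varrho'=(B+1+\Gamma K/n)\varrho$ of $Y_j$. Lemma 1 thus supplies the replacement with $O_\Gamma(d\log(2+K/n))$ bits. There are at most $\min\{n,K\}$ checkpoints, and $\min\{n,K\}\log(2+K/n)=O(\psi(K))$. □

### C.2 THE UPPER BOUND

*Proof of Theorem 1.* Take $C\ge4(B+2)$. The radii in Eq. (5) are nonincreasing and satisfy

$$\rho\ge2\eta,\qquad K\rho_1\ge2(\delta+\eta),\qquad B\ell\rho_i\le K\rho_{i+1}.$$

We maintain the invariant that the encoded trajectory satisfies $\|Y-U_{r-1}\|\le\rho/2$ on every execution. It holds after replan 0. By (A3), it implies $\|Y-U_r\|\le\rho\le\rho_i$ for every $i$.

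Step 1 gives $\|g-y_r\|\le\delta+\eta\le K\rho_1$. If $\|g-y_r\|\le K\rho_i$, then Lemma 2 gives $\|Z-U_r\|\le B\rho_i$, and the next predictions have error at most $B\ell\rho_i\le K\rho_{i+1}$. Hence step 3 yields $\|Z-U_r\|\le B\rho$.

*Deterministic case.* Steps 4 and 5 leave both the final predictions and the new $Y$ with error at most $B\ell^{k+1}\rho\le\rho/2$. This restores the invariant and gives Eq. (2).

*Randomized case.* Since $\|Z-Y\|\le(B+1)\rho$, all digits decode correctly. Their expected number is $n(i_0+2\omega)=O(\psi(K))$, and Eq. (6) uses at most three queries per node.

Condition on the tape used before the current $L_j$ were drawn. This fixes $Y$ and $Z$. The $\hat g_j$ are then independent, and telescoping gives $\mathbb E\hat g_j=f_j(Y_j)$. Because $|Y_j^{(i)}-Y_j^{(i-1)}|\le3\cdot2^{-i}(B+1)\rho$,

$$\mathbb E|\hat g_j-f_j(Y_j)|^2\le9(B+1)^2\ell^2\rho^2\sum_{i>i_0}\frac{4^{-i}}{q_i},\qquad \sum_{i>i_0}\frac{4^{-i}}{q_i}=\frac{4^{-i_0}}{\omega}\le\frac nK.$$

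Doob's $L^2$ maximal inequality and $\sum_jh_j^2\le\Gamma^2/n$ give

$$\big(\mathbb E\|\mathcal I(\hat g-f(Y))\|^2\big)^{1/2}\le\frac{6\Gamma(B+1)\ell\rho}{\sqrt K}. \tag{7}$$

On every execution, $\|\mathcal I\bar g-U_r\|\le(B+2)\ell\rho$. The projection balls therefore contain the true nodes, so

$$\|T-U_r\|\le\min\{\|\mathcal I\hat g-U_r\|,\ 2(B+2)\ell\rho\}.$$

After step 5, the second bound becomes $2(B+2)\ell^{k+1}\rho\le\rho/2$, which restores the invariant.

Let $e_r$ be the root mean square of $\|g-y_r\|$ for the final predictions, with $e_0=0$. It bounds the root mean square errors of both the output and the new $Y$. Using $\|\mathcal If(Y)-U_r\|\le\ell\|Y-U_r\|$ and Eq. (7),

$$e_r\le\ell^{k+1}\left(e_{r-1}+\eta+\frac{6\Gamma(B+1)\rho}{\sqrt K}\right).$$

Since $\ell^{k+1}\le1/2$, induction gives $e_r\le2\ell^{k+1}(\eta+6\Gamma(B+1)\rho/\sqrt K)$. Substituting Eq. (5) proves Eq. (2). □

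The sampler does not need the free exact plan. Its own previous output is within $\rho/2$ of $a_{r-1}$, and $\delta+\eta+\rho/2\le K\rho_1$, so that output can be used in step 1 instead.

### C.3 THE HARD INSTANCES

Let $V,V'\subset\mathbb R^d$ be orthogonal subspaces of dimension $d'=\lfloor d/2\rfloor$, with projections $P,P'$. We describe a point $x$ at step $j$ by $\xi=x/\sigma_j$. The serial states then satisfy $\xi_0=0$ and $\xi_{j+1}=\xi_j+h_jy_j$. Regularity gives $\sigma_j\ge1/(1+\Gamma)$ for $j\le n$. Put $G=\Gamma(1+\Gamma)$.

**Gates.** A *slot* is a run of $\tau$ consecutive steps. It *moves the state by $\Delta$ behind a gate of radius $\varrho$ in $V$* if each of its steps is

$$f_j(\sigma_j\xi)=\frac{\Delta}{\tau h_j}\left(1-\frac{|P(\xi-\xi_j)|}{\varrho}\right)_+. \tag{8}$$

Here $\xi_j$ is the serial state, which the earlier steps determine. The serial state advances by $\Delta/\tau$ at each step. These maps are bounded by $\Gamma n|\Delta|/\tau$ and have Lipschitz constant at most $Gn|\Delta|/(\tau\varrho)$. Gates in $V'$ use $P'$, and an ungated slot has $\varrho=\infty$.

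**Windows.** Set

$$t=\Big\lfloor\frac n{6pm}\Big\rfloor,\qquad \lambda=\frac{\theta\ell t}{Gn}\le\theta,\qquad A_i=\frac{\delta t}{2\Gamma n}\lambda^{i-1}\quad(1\le i\le p+1).$$

The first $m(2p+1)t\le n/2$ steps form $m$ windows, each with $2p+1$ slots of length $t$. Window $w$ has *keys* $u_{w,1},\dots,u_{w,p}$ and a *payload* $b_w\in V'$. All keys are independent and uniform in the unit ball of $V$. The slots move the state, in order, by

$$A_1u_{w,1},\ \dots,\ A_pu_{w,p},\quad b_w,\quad -A_pu_{w,p},\ \dots,\ -A_1u_{w,1}.$$

The two slots for $u_{w,i}$ have *level* $i$, and the payload slot has level $p+1$. Level 1 is ungated. Level $i\ge2$ has a gate of radius $\theta A_{i-1}$ in $V$.

Every window begins and ends with $P\xi_j=0$. For $1\le i\le p$, let $\mathcal B_{w,i}\subset V$ be the ball of radius $3\theta A_i$ about $\sum_{l\le i}A_lu_{w,l}$. We use two facts.

- **(F1)** The maps of level $i\le p$ in window $w$ depend only on $u_{w,1},\dots,u_{w,i}$.
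- **(F2)** All maps of level greater than $i$ in window $w$ vanish unless $P\xi\in\mathcal B_{w,i}$.

For (F1), note that deeper keys are either not yet added or already removed. For (F2), the gate centers lie within $\sum_{l>i}A_l\le2\theta A_i$ of the center of the ball, and the gate radii are at most $\theta A_i$.

**Tail.** Set

$$t'=\Big\lfloor\frac n{2k}\Big\rfloor,\qquad \mu=\frac{\ell t'}{30Gn},\qquad s=\min\Big\{\frac\eta5,\ \frac{m^{1-\nu}A_{p+1}}2\Big\},\qquad s_l=\mu^ls.$$

Draw $z_1,\dots,z_k$ uniformly from the unit ball of $V'$, independently of each other and of everything else. After the windows come $k-1$ slots of length $t'$. Tail level $l<k$ moves the state by $s_lz_l$ behind a gate of radius $s_{l-1}/30$ in $V'$. Tail level $k$ is the final map

$$f_n(\sigma_n\xi)=s_kz_k\left(1-\frac{30\,|P'(\xi-\xi_n)|}{s_{k-1}}\right)_+.$$

All remaining maps are zero.

Let $S=\sum_wb_w$. For $0\le l<k$, let $\mathcal B'_l\subset V'$ be the ball of radius $s_l/10$ about $S+\sum_{1\le i\le l}s_iz_i$. Since $\mu\le1/30$, the argument for (F1) and (F2) also gives:

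- **(F3)** Tail level $l$ depends only on $S,z_1,\dots,z_l$. All tail levels greater than $l$ vanish unless $P'\xi\in\mathcal B'_l$.

**The two replans.** Let $f_1$ be the instance just described, and let $f_r=f_1$ for $r\ge1$. Let $f^\circ$ be $f_1$ with its tail maps replaced by zero. Let $f_0$ be $f^\circ$ with zero payloads. Then

$$a_0=0,\qquad U_{0,n}=0,\qquad a_1=s_kz_k.$$

The free information at replan 1 is therefore constant, and the cache depends only on the keys and the tape.

The sequence is admissible on the event

$$\mathcal A=\{\,|b_w|\le A_{p+1}\ \text{ and }\ |b_1+\dots+b_w|\le4s\ \text{ for all }w\,\}.$$

The choices of $\lambda$ and $\mu$ give (A1), including for $f_n$, whose constant is at most $30\mu(1+\Gamma)\le\ell$. Window maps are bounded by $\delta/2$ and tail maps by $\ell s/30\le\delta/2$, which gives (A2). The two trajectories agree in $V$ and differ in $V'$ by at most $4s+\sum_{l\ge1}s_l\le5s\le\eta$. Also $|a_1|\le\eta$, so (A3) holds.

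The constant sequence $f_0,f_0,\dots$ is admissible for all keys. Hence the first cache always has expected length at most $M$. We may assume that the sampler respects its query budget on every input, by truncating it otherwise.

### C.4 A SMALL CACHE OPENS FEW WINDOWS

Run replan 1 with $f^\circ$ in place of $f_1$. A window that is still closed *opens* in round $i\le p$ if some query of that round, to either denoiser, has $P\xi\in\mathcal B_{w,i}$. Let $O$ be the set of windows opened in the first $p$ rounds.

**Lemma 3.** *Assume the hypotheses of Theorem 2. If the payloads are independent of each other, of the keys and of the tape, then $\Pr(|O|\ge m/2)\le1/8$.*

*Proof.* First fix the tape and give the sampler a fixed string $\chi$ as its cache, regardless of the keys. We reveal the random variables in stages. After the queries of round $i$ are chosen, reveal $u_{w,i}$ for every closed window. This determines which windows open. Then reveal all remaining keys and the payload of each newly opened window.

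By (F1) and (F2), the revealed variables determine all answers in round $i$, from both $f_0$ and $f^\circ$. They therefore determine the queries of round $i+1$. Each decision to reveal a variable depends only on values already revealed, so the unrevealed variables keep their product law.

Conditionally on the past, the closed windows thus open independently in round $i$. A given query opens window $w$ only if $u_{w,i}$ lies in a specified ball of radius $3\theta$. Each window therefore opens with probability at most $\zeta=Q(3\theta)^{d'}$. It follows that

$$\mathbb E\,x^{|O|}\le(1+\zeta x)^{mp}\qquad\text{for all }x\ge1.$$

Since $p\le N$ and $3\theta\le1/10$, the condition on $d$ gives $e^2p\zeta\le(3\theta)^{d'/2}$. Taking $x=1/(p\zeta)$ and using $3\theta\le\sqrt\theta$, we get

$$\Pr(|O|\ge m/2)\le(e^2p\zeta)^{m/2}\le\theta^{d'm/8}. \tag{9}$$

The actual run is the run in which $\chi$ equals the actual cache. By Markov's inequality, that cache is longer than $16M$ with probability at most $1/16$. There are fewer than $2^{16M+1}$ strings of length at most $16M$. A union bound in Eq. (9) therefore gives total probability at most

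$$\frac1{16}+2^{16M+1}\theta^{d'm/8}\le\frac1{16}+2\theta^{d'm/16}\le\frac18,$$

when $c$ is small and $C$ is large. □

### C.5 THE LOWER BOUND

*Proof of Theorem 2.* We first choose the payloads so that $S$ remains uncertain when the queries of round $p+1$ are selected.

*Randomized samplers.* Let $b_w=s\,v_w/\sqrt m$, with independent $v_w\sim\mathcal N(0,I_{V'}/d')$. Gaussian concentration gives $\Pr(|v_w|>2)\le e^{-d'/2}$. By Kolmogorov's maximal inequality, some partial sum exceeds $4s$ with probability at most $1/16$. Thus $\Pr(\mathcal A^c)\le1/16+me^{-d'/2}\le1/8$.

Condition on the tape and all keys, which fixes the cache. Reveal each payload only when its window opens. As in Lemma 3, this determines the first $p+1$ batches of queries against $f^\circ$, while the payloads outside $O$ keep their law. With probability at least $7/8$ we have $|O|<m/2$. In that case $S$ is conditionally Gaussian with covariance $\tau^2I_{V'}/d'$ for some $\tau\ge s/2$.

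*Deterministic samplers.* Apply Lemma 3 with zero payloads, and fix keys for which $|O|<m/2$. Draw a single $v\sim\mathcal N(0,I_{V'}/d')$. Set $b_w=sv/m$ for $w\notin O$ and $b_w=0$ for $w\in O$. The event $\mathcal A$ holds whenever $|v|\le2$, so again $\Pr(\mathcal A^c)\le1/8$.

By (F2) and induction on the round, these payloads change no answer in the first $p$ rounds against $f^\circ$. The first $p+1$ batches therefore do not depend on $v$. Again $S$ is Gaussian with covariance $\tau^2I_{V'}/d'$ and $\tau\ge s/2$.

*Missing the sum.* Such a Gaussian has density at most $(2\pi\tau^2/d')^{-d'/2}$, and the unit ball of $V'$ has volume at most $(2\pi e/d')^{d'/2}$. It therefore gives any ball of radius $s/10$ probability at most $(\sqrt e/5)^{d'}\le3^{-d'}$. In both cases, the probability that some query in the first $p+1$ rounds against $f^\circ$ has $P'\xi\in\mathcal B'_0$ is at most

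$$\frac18+RQ\,3^{-d'}. \tag{10}$$

*The remaining rounds.* Consider a hybrid run in which rounds $1,\dots,p+1$ use $f^\circ$. For $1\le l<k$, round $p+1+l$ uses $f_1$ with the tail levels greater than $l$ replaced by zero. Queries to $f_0$ are answered exactly.

By (F3), the hybrid and true runs agree unless the event of Eq. (10) occurs, or some query of a round $p+1+l$ has $P'\xi\in\mathcal B'_l$. In the hybrid, the queries of that round are determined by the tape, keys, payloads and $z_1,\dots,z_{l-1}$. Since $z_l$ is independent of these, they meet $\mathcal B'_l$ with probability at most $Q\,10^{-d'}$.

The last round is $R=p+1+(k-1)$, so the hybrid output is independent of $z_k$. It lies within $s_k/2$ of $a_1=s_kz_k$ with probability at most $2^{-d'}$. The exceptional events, including $\mathcal A^c$, have total probability at most

$$\frac18+\frac18+2RQ\,3^{-d'}+2^{-d'}\le\frac12,$$

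because $R\le N$ and $d\ge C\log(2QN)$. By averaging, there is an admissible instance on which $|\hat a_1-a_1|>s_k/2$ with probability at least $1/2$ over the tape. The sampler's error is therefore at least $s_k/\sqrt8$.

Finally, $t\ge n/(12pm)$ and $t'\ge n/(4k)$ give

$$s_k\ge\Big(\frac{\ell}{120Gk}\Big)^k\min\left\{\frac\eta5,\ \frac{\delta\,m^{-\nu}}{48\Gamma p}\Big(\frac{\theta\ell}{12Gpm}\Big)^p\right\}.$$

Using $p\le2^p$ and decreasing $c$ yields Eq. (3). □

### C.6 MATCHING THE BOUNDS

*Proof of Theorem 3.* Put $k=R-p$. Constants may now depend on $R$ and $\Gamma$.

For the upper bound, the range of $\varepsilon$ forces $\ell\le c/C$, so Theorem 1 applies. Use it with $C'K$ in place of $K$, for a large constant $C'$. The error is

$$O\big(\ell^{k+1}\eta+\ell^R\delta\,(C'K)^{-p-\nu}\big)=O(\varepsilon/C+\varepsilon/C'),$$

which is at most $\varepsilon$ when $C$ and $C'$ are large. The memory is $O(d\,\psi(K))$, since concavity gives $\psi(C'K)\le C'\psi(K)$.

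For the lower bound, let $K'=c'K$ for a small constant $c'$. Take $C$ large enough that $K'\ge30$ and $n\ge6R$. Apply Theorem 2 with

$$m=\min\{\lfloor n/(6p)\rfloor,\ \lfloor K'/30\rfloor\},\qquad \theta=m/K'.$$

Then $m^{-\nu}(\theta/m)^p\ge(K')^{-p-\nu}$. Eq. (3) is therefore at least a constant times $\min\{\ell^k\eta,\ \varepsilon/c'\}$, which exceeds $\varepsilon$ when $c$ and $c'$ are small. Hence $M^\star=\Omega(d\,m\log(K'/m))$.

If $m=\lfloor K'/30\rfloor$, this is $\Omega(dK)$, and $K\ge\psi(K)$. Otherwise $m=\Omega(n)$ and

$$\log(K'/m)\ge\max\{\log30,\ \log(K'/n)\}=\Omega(\log(1+K/n)).$$

In both cases $M^\star=\Omega(d\,\psi(K))$. □

*Proof of Corollary 1.* Constants may now depend on $\Gamma$, $\ell$ and $\beta$.

For the lower bound, we may pad to $R\ge2$ and assume $R\le2\log\kappa$, since otherwise there is nothing to prove. Apply Theorem 2 with $k=1$, $p=R-1$, $\theta=1/30$ and $\lceil C'm\rceil$ windows, where $C'$ is a large constant. Take $\beta<c\ell$, with $c$ from that theorem. Error $\beta\eta$ then forces the second term in the minimum of Eq. (3) below $\eta$. This gives $\kappa\le(C''Rm)^R$, and so $R=\Omega(\log\kappa/\log(m+\log\kappa))$.

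For the upper bound, first suppose that $m\le C'\log^2\kappa$. Ignore the cache, start from $g_j=a_{r-1}$, and repeat $g\leftarrow f(\mathcal Ig)$. Since $\mathcal I$ is strictly lower triangular with entries at most $\Gamma/n$, the error after $R$ rounds is at most

$$2\delta\,(\Gamma/n)^R\binom nR\le\frac{2\delta\,\Gamma^R}{R!}.$$

Thus $O(\log\kappa/\log(1+\log\kappa))$ rounds suffice, which is the claimed order in this range of $m$.

If $m>C'\log^2\kappa$, apply the deterministic case of Theorem 1 with $K=m^{1/3}$, $p=\lceil6\log\kappa/\log m\rceil$ and a constant $k$. For large $C'$, the second term in the parentheses of Eq. (2) is at most $\delta m^{-p/6}\le\eta$. A sufficiently large constant $k$ then gives error at most $\beta\eta$. Since $p=O(\sqrt m)$, the memory is $O(dm^{5/6})$, which is at most $md$ for large $C'$. □

## D LIMITATIONS

The hard denoisers satisfy (A1) to (A3), but they change abruptly with the noise level, and we do not realize them as posterior means of an action distribution. Trained or Bayes-optimal denoisers may admit smaller caches. The randomized lower bound also uses changes in individual predictions that can exceed $\eta$ and partly cancel under integration. We do not claim its exponent under the stronger assumption that consecutive denoisers are uniformly $\eta$-close.

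Our error measures distance to the serial plan, rather than task success or distance between action laws. The upper bounds are stated for the Euclidean norm without a horizon shift. They count bits and denoiser calls, and the code of Lemma 1 is not designed to be computationally efficient. Theorem 3 leaves constant-factor intervals around the accuracies $\ell^k\eta$ undetermined, and its constants are too loose to give numerical predictions for a ten-step policy.
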